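# A SHORT PROOF OF STRONG CONVERGENCE FOR THE HYBRID INERTIAL PARALLEL SUBGRADIENT EXTRAGRADIENT-LINE ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peeyada, Cholamjiak and Yambangwai proved the strong convergence of a hybrid inertial algorithm for finitely many variational inequalities in a Hilbert space, assuming that the mappings are monotone and Lipschitz continuous and that a common solution exists. We give a short proof of their theorem from the basic properties of the metric projection. Their main estimate is obtained from one identity, by using the direction in which a projection onto a half-space moves a point. The proof does not need their summability condition on the inertial terms. It only requires that the weight of each mapping in the convex combination does not tend to zero, and it identifies the limit as the common solution nearest to the starting point $x_1$.

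**Keywords.** Common variational inequality problems; Inertial method; Line search; Shrinking projection method; Subgradient extragradient method.

## 1. Introduction and Preliminaries

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. The variational inequality problem (VIP) for a mapping $A:H\to H$ asks for $x^*\in C$ with

$$\langle Ax^*,x-x^*\rangle\ge 0,\quad \forall x\in C. \tag{1.1}$$

Its solutions form the set $VI(C,A)$.

We need only the following textbook facts; see [3]. The metric projection $P_K$ onto a nonempty closed convex set $K$ is nonexpansive, and

$$y=P_Kx\iff y\in K\ \text{ and }\ \langle x-y,w-y\rangle\le0,\quad\forall w\in K. \tag{1.2}$$

It is immediate from (1.2) that

$$\|w-P_Kx\|^2\le\|w-x\|^2-\|P_Kx-x\|^2,\quad\forall w\in K, \tag{1.3}$$

and that, for each $\lambda>0$,

$$x^*\in VI(C,A)\iff x^*=P_C(x^*-\lambda Ax^*). \tag{1.4}$$

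Finally, if $T=\{w\in H:\langle a,w-y\rangle\le0\}$ and $s\in H$, then

$$P_Ts=s-\beta a\quad\text{for some }\beta\ge0. \tag{1.5}$$

Here $\beta=\max\{0,\langle a,s-y\rangle\}/\|a\|^2$ if $a\neq0$, and $\beta=0$ if $a=0$.

Korpelevich's extragradient method [6] for VIP (1.1) projects onto $C$ twice in each iteration. Censor, Gibali and Reich [4] showed that a half-space suffices for the second projection. Their subgradient extragradient method is

$$\begin{cases} y_n=P_C(x_n-\lambda Ax_n),\\ T_n=\{w\in H:\langle x_n-\lambda Ax_n-y_n,w-y_n\rangle\le0\},\\ x_{n+1}=P_{T_n}(x_n-\lambda Ay_n).\end{cases} \tag{1.6}$$

Such schemes are often combined with the inertial extrapolation of Alvarez and Attouch [1]. Strong convergence can be enforced by the shrinking projection method of Takahashi, Takeuchi and Kubota [11].

Given mappings $A_1,\dots,A_N$, the common variational inequality problem (CVIP) asks for a point of

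$$\Upsilon=\bigcap_{i=1}^N VI(C,A_i). \tag{1.7}$$

Parallel versions of (1.6) for this problem were studied by Suantai *et al.* [9], with a viscosity term, and by Hammad, Rehman and De la Sen [5], with inertia and shrinking projections. Peeyada, Cholamjiak and Yambangwai [7] proposed the method recalled below as Algorithm 2.1. For monotone Lipschitz continuous $A_i$ with $\Upsilon\ne\emptyset$, their main result [7, Theorem 2.3] asserts strong convergence to a point of $\Upsilon$ when the inertial parameters $\theta_n$ and the weights $\alpha_n^i$ satisfy

$$\text{(i)}\ \sum_{n=1}^\infty\theta_n\|x_n-x_{n-1}\|<\infty,\qquad \text{(ii)}\ \liminf_{n\to\infty}\alpha_n^i>0,\quad i=1,\dots,N.$$

Theirs is the only proof of this result known to us. The closest short analyses that we know concern different algorithms for a single monotone inclusion. Tan, Zhou and Qin [12] treat an inertial shrinking projection version of Tseng's method [13], and Alves *et al.* [2] treat an inertial inexact proximal point method. Both already dispense with a condition like (i) and identify the limit as the nearest solution. Both pass through weak cluster points and maximal monotonicity.

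In this paper, we prove the theorem of [7] from (1.2)–(1.5), without (i) and with $\limsup$ in place of $\liminf$ in (ii). The main simplification is Lemma 2.2. By (1.5), the half-space step in (1.6) is an explicit forward step, so the identity that Solodov and Svaiter [8] used for inexact proximal steps applies to it directly. The remainder of the proof takes limits only in norm and uses no theory of maximal monotone operators.

## 2. Main Results

In this section, each $A_i:H\to H$ is monotone, meaning that $\langle A_ix-A_iy,x-y\rangle\ge0$ for all $x,y\in H$, and $L_i$-Lipschitz continuous. We also assume $\Upsilon\neq\emptyset$. The method does not use the constants $L_i$.

**Algorithm 2.1** ([7]). *Fix $\rho,\mu\in(0,1)$, points $x_0,x_1\in H$, and $\{\theta_n\}\subset[0,\theta]$ with $\theta\in[0,1)$. For each $n$, let $\alpha_n^0\ge0$ and $\alpha_n^1,\dots,\alpha_n^N\in(0,1)$ have sum $1$. Put $C_1=C$, and perform the following steps for $n=1,2,\dots$.*

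**Step 1** *Put $t_n=x_n+\theta_n(x_n-x_{n-1})$.*

**Step 2** *For $i=1,\dots,N$, put $y_n^i=P_C(t_n-\lambda_n^iA_it_n)$, where $\lambda_n^i$ is the first of the numbers $1,\rho,\rho^2,\dots$ for which the resulting point satisfies*

$$\lambda_n^i\|A_it_n-A_iy_n^i\|\le\mu\|t_n-y_n^i\|. \tag{2.1}$$

**Step 3** *Put $T_n^i=\{w\in H:\langle t_n-\lambda_n^iA_it_n-y_n^i,w-y_n^i\rangle\le0\}$ and $z_n^i=P_{T_n^i}(t_n-\lambda_n^iA_iy_n^i)$.*

**Step 4** *Put $\bar u_n=\alpha_n^0t_n+\sum_{i=1}^N\alpha_n^iz_n^i$.*

**Step 5** *Put $C_{n+1}=\{w\in C_n:\|\bar u_n-w\|\le\|t_n-w\|\}$ and $x_{n+1}=P_{C_{n+1}}x_1$.*

The conventions $C_1=C$ and $\alpha_n^0\ge0$ are not displayed in the algorithm in [7], but the proof there uses both. Example 2.6 shows that the second cannot be omitted.

**Lemma 2.2.** *Let $A:H\to H$ be monotone, $p\in VI(C,A)$, $t\in H$ and $\lambda>0$. Put*

$$y=P_C(t-\lambda At),\quad a=t-\lambda At-y,\quad T=\{w\in H:\langle a,w-y\rangle\le0\},\quad z=P_T(t-\lambda Ay).$$

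*If $\lambda\|At-Ay\|\le\mu\|t-y\|$, then*

$$\|z-p\|^2\le\|t-p\|^2-(1-\mu^2)\|t-y\|^2.$$

*Proof.* By (1.2) and the definition of $T$, we have $y=P_T(t-\lambda At)$. As $P_T$ is nonexpansive,

$$\|z-y\|\le\lambda\|At-Ay\|\le\mu\|t-y\|.$$

By (1.5), $t-z=\lambda Ay+\beta a$ with $\beta\ge0$. Here $\langle Ay,p-y\rangle\le\langle Ap,p-y\rangle\le0$ by monotonicity and (1.1), while $\langle a,p-y\rangle\le0$ by (1.2). Hence $\langle t-z,p-y\rangle\le0$. Expanding both squares about $y$ now gives

$$\|z-p\|^2-\|t-p\|^2=\|z-y\|^2-\|t-y\|^2+2\langle t-z,p-y\rangle\le-(1-\mu^2)\|t-y\|^2.\qquad\square$$

**Theorem 2.3.** *Let $A_1,\dots,A_N$ be monotone and Lipschitz continuous with $\Upsilon\ne\emptyset$, and suppose that $\limsup_{n\to\infty}\alpha_n^i>0$ for $i=1,\dots,N$. Then Algorithm 2.1 is well defined, and $\{x_n\}$ converges strongly to the unique point of $\Upsilon$ nearest to $x_1$.*

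*Proof.* Let $p\in\Upsilon$ be arbitrary. There are three steps.

**Step 1.** *The algorithm is well defined, and $\Upsilon\subset C_n$ for all $n$.*

Whatever $t_n$ is, the trial value $\rho^k$ satisfies (2.1) once $\rho^kL_i\le\mu$. So the line search stops, and $\lambda_n^i$ lies in a finite set independent of $n$. Lemma 2.2 and the convexity of $\|\cdot\|^2$ give

$$(1-\mu^2)\sum_{i=1}^N\alpha_n^i\|t_n-y_n^i\|^2\le\|t_n-p\|^2-\|\bar u_n-p\|^2. \tag{2.2}$$

In particular, $p$ satisfies the inequality defining $C_{n+1}$. After squaring, that inequality is affine in $w$. By induction, every $C_n$ is closed, convex and contains $\Upsilon$, so all the iterates exist.

**Step 2.** *The sequences $\{x_n\}$, $\{t_n\}$ and $\{\bar u_n\}$ have a common strong limit $\omega$.*

For $n\ge2$, (1.3) reads

$$\|w-x_n\|^2\le\|w-x_1\|^2-\|x_n-x_1\|^2,\quad\forall w\in C_n. \tag{2.3}$$

Taking $w=p$ shows that $\{\|x_n-x_1\|\}$ is bounded. Taking $w=x_m$ with $m\ge n$ shows that it is nondecreasing, hence convergent, and then that $\{x_n\}$ is a Cauchy sequence. Its limit $\omega$ lies in each of the nested closed sets $C_n$. Since $\{\theta_n\}$ is bounded, $t_n\to\omega$. Since $\omega\in C_{n+1}$, we also have $\|\bar u_n-\omega\|\le\|t_n-\omega\|\to0$.

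**Step 3.** *The limit $\omega$ is the point of $\Upsilon$ nearest to $x_1$.*

Fix $i$. By the hypothesis on the weights and Step 1, there is a subsequence along which $\alpha_n^i$ is bounded away from zero and $\lambda_n^i$ equals a constant $\lambda>0$. The right side of (2.2) tends to zero by Step 2. Therefore, along this subsequence,

$$\omega-P_C(\omega-\lambda A_i\omega)=\lim\,(t_n-y_n^i)=0,$$

where the first equality holds by continuity. By (1.4), $\omega\in VI(C,A_i)$. As $i$ was arbitrary, $\omega\in\Upsilon$. Finally, letting $n\to\infty$ in (2.3) with $w=p$ shows that $\|\omega-x_1\|<\|p-x_1\|$ unless $p=\omega$. $\square$

**Remark 2.4.** Condition (ii) implies our hypothesis on the weights, so Theorem 2.3 contains [7, Theorem 2.3]. The Cauchy argument in Step 2 is standard for shrinking projections and also appears in [7], as does the use of convexity in (2.2). The savings are as follows.

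(a) Lemma 2.2 replaces the chain of estimates [7, (2.6)–(2.11)], which follows the usual analysis of (1.6) going back to [4]. It also improves the constant in front of $\|t-y\|^2$ in [7] from $1-\mu$ to $1-\mu^2$.

(b) The familiar backtracking bound in Step 1 replaces the case analysis of [7, Lemma 2.2]. It also leaves only finitely many step sizes, so the limit is identified by continuity in the single equation (1.4).

(c) The inertial term is never expanded, in contrast with [7, (2.12)]. It enters only through $t_n\to\omega$. Thus the proof holds for every real sequence $\{\theta_n\}$ with $\theta_n(x_n-x_{n-1})\to0$, and in particular for every bounded one.

**Remark 2.5.** In Lemma 2.2, the vector $a$ belongs to the normal cone $N_C(y)$. With $v=(t-z)/\lambda$, the proof shows that

$$v\in Ay+N_C(y),\qquad\|\lambda v+y-t\|\le\mu\|y-t\|,\qquad z=t-\lambda v.$$

These relations say that the subgradient extragradient step is a hybrid proximal extragradient step in the sense of [8], with no enlargement of $A+N_C$. The identity at the end of the lemma is the one used for such steps; see [10, Lemma 2.9]. The same interpretation is known for Tseng's step [8, 10], which is obtained by replacing $\beta$ with $1$. We have not seen it stated for (1.6).

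**Example 2.6.** The conclusion can fail if $\alpha_n^0$ is allowed to be negative. Take $H=C=\mathbb R$, $N=24$ and $A_ix=x$, so that $\Upsilon=\{0\}$. Let $\rho=\mu=\frac12$, $\theta_n=0$, $x_0=x_1=1$, $\alpha_n^i=\frac12$ for $i\ge1$, and $\alpha_n^0=-11$. Then $\lambda_1^i=\frac12$, $y_1^i=\frac12$, $z_1^i=\frac34$ and $\bar u_1=-2$. Any later iterate lies in $C_2=(-\infty,-\frac12]$, so convergence to $0$ is impossible.

## 3. Application to Image Restoration Problems

In [7], an image $x\in\mathbb R^d$ is reconstructed from observations $b_1,\dots,b_N$, degraded by blurring matrices $B_1,\dots,B_N$. The model is the family of least squares problems

$$\min_{x\in C}\ \tfrac12\|B_ix-b_i\|_2^2,\quad i=1,\dots,N, \tag{3.1}$$

where $C\subset\mathbb R^d$ is nonempty, closed and convex, for instance $C=\mathbb R^d$. Theorem 2.3 determines which image the algorithm selects.

**Corollary 3.1.** *Suppose that the problems (3.1) have a common minimizer and that $\limsup_{n\to\infty}\alpha_n^i>0$ for $i=1,\dots,N$. Then Algorithm 2.1 with $A_ix=B_i^T(B_ix-b_i)$ converges to the common minimizer nearest to $x_1$.*

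*Proof.* The mapping $A_i$ is $\|B_i\|^2$-Lipschitz continuous and is the gradient of the $i$th convex function in (3.1). Hence it is monotone, and $VI(C,A_i)$ is the set of minimizers of that function over $C$. Theorem 2.3 applies. $\square$

A common minimizer exists when the $b_i$ are noise-free observations of one image in $C$. For noisy data it need not exist, in which case the corollary does not apply.

## 4. Conclusions

For monotone Lipschitz continuous mappings with a common solution, the convergence of Algorithm 2.1 follows from the two inequalities (2.2) and (2.3). The first comes from the explicit projection onto a half-space, and the second holds for every metric projection. Provided that no mapping's weight in the convex combination tends to zero, they yield strong convergence to the common solution nearest to $x_1$, with no summability condition on the inertial terms.
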